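\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{A square-root law for reinforcement learning\\ in noisy quantum-accessible environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum agents can learn exponentially faster than classical agents in environments built around special oracle problems. It is much less clear what they can do in general environments, or when the interaction is noisy. Here we consider arbitrary partially observable environments of horizon $H$, realized with a hidden memory of dimension $d$. The agent may act in superposition and collect any subsystems the environment discards along the way, but it never has access to the memory. Every interaction step decoheres with probability $p$, and the agent is not told which steps are affected.

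We show that a near-optimal classical policy can be learned from $\exp(O(\sqrt{\kappa H\log d}))$ episodes, up to polynomial factors, where $\kappa=\ln\frac1{1-p}$. We also prove that this exponent is optimal. For binary actions, $d=H^2$ and any fixed $0<p<1$, the worst-case number of episodes is $\exp(\Theta(\sqrt{H\log H}))$, against $2^{\Theta(H)}$ for classical agents. A super-polynomial improvement thus needs no algebraic promise, and it survives even if $99\%$ of the steps are measured. The agent learns short stretches of the dynamics coherently and joins them by classical exploration.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent gathers its own data by acting on a task environment. The basic resource is the number of interactions, and a quantum agent can save on it only if the environment responds coherently. Dunjko, Taylor and Briegel set up a framework for such \emph{quantum-accessible} environments and obtained quadratic improvements \cite{DTB15,DTB16}. Polynomial improvements for general Markov decision processes followed \cite{WSKKR}.

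Dunjko, Liu, Wu and Taylor \cite{DLWT} showed that the improvement can be exponential. Their environment encodes Simon's problem. Their agent converts it into an oracle by collecting the subsystems it discards (\emph{scavenging}) and by modifying its memory (\emph{hijacking}). They asked whether speed-ups can instead be obtained from the environmental maps themselves, with no reduction to oracle identification. They also pointed to noise as a likely obstacle.

The obstacle is serious, because an agent can error-correct its own computer but not its environment. A constant fault rate in the oracle already removes Grover's speed-up \cite{RS}; see also \cite{HR}. In RL, a \emph{tester} that records every action and percept removes all quantum advantage in the number of interactions \cite{DTB15}. If only a random fraction $p$ of the steps is recorded, an episode of $H$ steps stays coherent with probability $e^{-\kappa H}$, where $\kappa=\ln\frac1{1-p}$. One would therefore expect a cost exponential in $H$ for every constant $p>0$.

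In this paper we show that the true exponent is of order $\sqrt H$, up to a logarithm. We consider the class of all partially observable Markov decision processes (POMDPs), for which classical agents need exponentially many episodes \cite{KAL}. We allow any quantum realization whose hidden memory has dimension $d$. The agent may scavenge, but it may not hijack or reverse the environment. We prove that the worst-case number of episodes is
\begin{equation}\label{eq:law}
\exp\Big(\Theta\big(\sqrt{\kappa H\log d}\,\big)\Big).
\end{equation}
For constant-size alphabets and $d\ge H^2$, this holds from $\kappa\approx(\log d)/H$, where it is polynomial, up to $\kappa\approx H/\log d$, where it meets the classical $2^{\Theta(H)}$. The upper bound also covers depolarizing noise and loss of the scavenged systems.

At constant $p$, an agent with this budget will almost certainly never see a coherent episode. Our agent cuts the episode into windows of length $\ell$ and probes one window at a time, paying $e^{O(\kappa\ell)}$ for the noise. A probe does not show how the hidden memory links one window to the next. It does give a list of $d^2$ functions that span the behavior of the window. These lists make the value of a policy approximately linear in $d^{O(H/\ell)}$ known features, so the rest can be learned classically. Balancing the two costs gives (\ref{eq:law}). The main difficulty is that a list is valid only for memory states the agent has already reached, and the agent cannot see which states these are.

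Polynomial bounds for classical POMDPs are known when the percepts reveal the hidden state statistically \cite{LCSJ}, or when the state is disclosed after the episode \cite{LADZ}. Lumbreras et al.\ \cite{LHHFG} extend the first kind of result to environments with quantum memory, assuming a robust recovery map. We make no assumption on the percepts. Noise-robust quantum separations are known for particular promise problems \cite{CSS,CCHL}, whereas (\ref{eq:law}) concerns a whole standard class of RL tasks.

We use several existing ideas. That a small closed memory can be reconstructed from the systems entangled with it is familiar from tomography of matrix product states and multi-time processes \cite{Cramer,Guo}; see \cite{Bai} for a related use of low Kraus rank. Our treatment of one window combines this with error cancellation \cite{TBG} and standard exploration arguments \cite{KS,APS}. Spanners were used to explore POMDPs in \cite{GMR}. The factor $d^{O(H/\ell)}$ resembles the cost of circuit cutting \cite{PHOW}, although here the cut wire can be neither measured nor prepared. Our contributions are the joining of the windows, the resulting law (\ref{eq:law}), and its optimality.

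Section~\ref{sec:tb} gives the background and Section~\ref{sec:noise} defines noisy access. The results are in Section~\ref{sec:main}, followed by a discussion in Section~\ref{sec:dis}. The full proofs are in the Appendix.

\section{Technical background}\label{sec:tb}

\subsection{Reinforcement learning with hidden states}

An episode has $H$ steps. At step $t$ the agent chooses one of $A$ actions, $a_t$, and receives a percept $o_t$. In a POMDP the environment has a hidden state $s$, which starts at a fixed value and evolves by unknown probabilities $P_t(s',o\,|\,s,a)$. The sequence of actions and percepts is the \emph{transcript}. The total reward is a known function of the transcript with values in $[0,1]$; an unknown reward can be made part of the percept.

A \emph{policy} $\pi$ gives a distribution of the next action for every partial transcript. Its value $J(\pi)$ is its expected total reward. An agent \emph{$(\epsilon,\delta)$-learns} a class of environments with $N$ episodes if, in each of them, it uses at most $N$ episodes and then, with probability at least $1-\delta$, outputs a policy of value at least $\max_\pi J(\pi)-\epsilon$. This corresponds to finite-horizon $(\epsilon,\delta)$-efficiency in \cite{DLWT}. Policies are always classical, so quantum access is used only during learning. As in \cite{DLWT}, we count interactions and not computation.

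\subsection{Quantum realizations}

A \emph{realization with memory dimension $d\ge2$} is a sequence of isometries
\[
V_t:\C^d\otimes\C^A\to\C^d\otimes\C^B,\qquad t=1,\dots,H .
\]
The memory $\C^d$ starts each episode in $\ket0$. The output $\C^B$ has a basis $\ket y=\ket o\ket w$. It consists of the percept and of the \emph{waste}, meaning whatever the environment discards at this step. The agent knows $d,A,B,H$ and nothing else about the $V_t$.

Every POMDP with $d$ states has such a realization, for example
\begin{equation}\label{eq:canon}
V_t\ket s\ket a=\sum_{s',o}\sqrt{P_t(s',o\,|\,s,a)}\;\ket{s'}\ket o\ket{s,a,s'} .
\end{equation}
We do not assume this form. The waste may be encoded in an unknown way, and reversible environments need no waste at all. The memory may also be truly quantum.

A \emph{history} $h=(a_1,y_1,\dots,a_t,y_t)$ is a transcript together with waste symbols. Define the $d\times d$ matrix
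\[
T_h=\bra{y_t}V_t\ket{a_t}\cdots\bra{y_1}V_1\ket{a_1},
\]
and let $\pi(h)$ be the product of the probabilities that $\pi$ assigns to the actions in $h$. It does not depend on the waste symbols. The probability of $h$ is $\pi(h)\|T_h\ket0\|^2$, and
\begin{equation}\label{eq:iso}
\sum_h\pi(h)\,T_h^\dagger T_h=I ,
\end{equation}
where the sum is over histories of a fixed length. We use the same notation for a \emph{window}, that is, an interval of consecutive steps. A \emph{window policy} sees only the transcript inside the window.

\subsection{Three standard tools}

\paragraph{(T1) Purifications.} Let $\Psi,\Psi'$ be unit vectors in $\mathcal R\otimes\mathcal M$, with reduced states $\omega,\omega'$ on $\mathcal R$. Then some unitary $G$ on $\mathcal M$ satisfies $\|\Psi-G\Psi'\|^2\le\|\omega-\omega'\|_1$. This is Uhlmann's theorem combined with the Fuchs--van de Graaf inequality \cite{Watrous}.

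\paragraph{(T2) Classical shadows \cite{HKP}.} There is a single-copy measurement whose outcome gives, for every projector $P$, an estimate $Y_P$ with mean $\Tr P\omega$ and variance at most $3\operatorname{rank}P$, on every state $\omega$. By the median of means, the means of $M$ random variables of variance at most $v$ can all be estimated to within $\theta$, with probability $1-\delta$, from $O(\lceil v/\theta^{2}\rceil\log(2M/\delta))$ joint samples.

\paragraph{(T3) Barycentric spanners \cite{AK}.} Let $f$ map a finite set $\Pi$ into $\mathbb R^D$. There is a set $S\subseteq\Pi$ with $|S|\le D$ such that every $f(\pi)$ equals $\sum_{\pi'\in S}c_{\pi'}(\pi)f(\pi')$ for some coefficients with $|c_{\pi'}(\pi)|\le1$.

\section{Noisy quantum access}\label{sec:noise}

The agent has a noiseless quantum computer and the following access to the environment.
\begin{enumerate}
\item[$a)$] At each step it sends the action register, in any state, and receives the percept register.
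\item[$b)$] After the episode it may collect the waste registers of the individual steps.
\item[$c)$] It has no access to the memory, during or after the episode, and no access to the maps $V_t^\dagger$.
\end{enumerate}
At each step, independently with probability $p<1$, a \emph{fault} occurs. A channel $\mathcal N_{\rm a}$ then acts on the action just before $V_t$, and channels $\mathcal N_{\rm o}$ and $\mathcal N_{\rm w}$ act on the percept and the waste just after it. The agent knows $p$ and these channels, but not which steps are faulty. We assume that each channel is idempotent, and that $\mathcal N_{\rm a}$ and $\mathcal N_{\rm o}$ commute with complete dephasing in the standard basis. Throughout, $\kappa=\ln\frac1{1-p}$.

The main example is the \emph{random tester}, for which all three channels are measurements in the standard basis. It is the classical tester of \cite{DTB15,DTB16}, switched on at random times, and it leaves the classical task unchanged. In the realization (\ref{eq:canon}) it measures the hidden state as well. Other examples are depolarizing noise, which replaces the registers by maximally mixed states, and loss of the waste.

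Suppose that a policy $\pi$ is run classically. By the commutation assumption, the faults act on its actions and percepts as classical random errors. The policy and the faults together thus form another randomized policy $\bar\pi$, which interacts with the noiseless environment. Hence
\begin{equation}\label{eq:value}
J(\pi)=\sum_h\bar\pi(h)\,r_\pi(h)\,\|T_h\ket0\|^2 ,
\end{equation}
where $r_\pi(h)\in[0,1]$ is the expected reward of the agent's transcript, given the history $h$ on the environment's side. Both $\bar\pi$ and $r_\pi$ are known to the agent, as neither depends on the $V_t$. The task is to maximize (\ref{eq:value}). For the random tester, $\bar\pi=\pi$.

\section{Super-polynomial speed-ups that survive decoherence}\label{sec:main}

\subsection{Hardness for classical agents and for oraculization}

We start with a reversible version of the combination lock of \cite{KAL}. It has a secret $c\in\{0,1\}^H$ and a hidden state $s\in\{0,\dots,H\}$, initially $0$. At step $t$, the states $0$ and $t$ are swapped if $a_t\ne c_t$, and the action is returned as the percept. The last percept also contains the reward, which is $1$ if $s=0$ and $0$ otherwise. These maps are injective on basis states, so they define a realization with $d=H+1$ and no waste. Only the sequence $c$ is rewarded.

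A classical episode tests one guess at $c$. The oracle $E_q$ of \cite{DLWT}, which maps an action sequence to its reward in superposition, is here Grover's oracle on $2^H$ items. The usual search bounds \cite{BBBV} give the following.

\begin{prop}\label{prop:lock}
To $(\frac13,\frac13)$-learn the locks, a classical agent needs at least $\frac23 2^H-1$ episodes, with or without scavenging. A quantum agent that uses only the oracle $E_q$ needs $\Omega(2^{H/2})$ queries, even without noise.
\end{prop}

The maps $V_t$ reveal more than $E_q$ does. Let the agent play $a_1,\dots,a_t$ and then send $\ket+$. If it has already made a mistake, the next action does not affect the memory, and $\ket+$ comes back intact. Otherwise the memory records the action, and the qubit comes back dephased. So interference shows what the environment remembers, even when the percepts are uninformative.

\subsection{Learning one window}

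In a general environment the relevant interference can extend over many steps. The next lemma describes what can be extracted from $\ell$ of them.

\begin{lemme}\label{lem:window}
Fix a window of at most $\ell$ steps, and a classical way of playing the preceding steps. Let $\rho$ be the resulting average state of the memory at the start of the window. For $\eta,\delta\in(0,1)$, the agent can use
\[
e^{4\kappa\ell}\poly(d,A,B,\ell,1/\eta,\log(1/\delta))
\]
episodes to compute vectors $z_h\in\C^{d^2}$, indexed by the histories $h$ of the window, with the following property. With probability at least $1-\delta$, there is a linear map $G$ from $\C^{d^2}$ to the $d\times d$ matrices such that
\[
\sum_h\nu(h)\,\big\|T_h\sqrt\rho-G(z_h)\big\|_F^2\le\eta^2\qquad\text{for every window policy }\nu .
\]
The agent acts classically, and collects no waste, outside the window.
\end{lemme}

Here $\|\cdot\|_F$ is the Frobenius norm. We call the family $(z_h)$ a \emph{dictionary}. The proof is in Appendix~\ref{app:window}. Using the whole episode as one window would cost $e^{4\kappa H}$, which is still exponential in $H$.

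\subsection{Efficiency for quantum agents}

Split the episode into $m=\lceil H/\ell\rceil$ windows. Suppose first that each has an exact dictionary, obtained from a state $\rho$ of full rank. Then the final memory vector is an unknown linear function of $z_{h^1}\otimes\dots\otimes z_{h^m}$, where $h^j$ is the history of window $j$. By (\ref{eq:value}), $J(\pi)$ is then linear in $d^{4m}$ features of $\pi$ that the agent can compute. It would suffice to evaluate a spanner of these features by classical play.

In reality, a dictionary says nothing about directions in which $\rho$ is small. The agent therefore keeps a list of policies, uses their mixture to enter each window, and repeatedly adds a spanner to the list. We prove a dichotomy. Either a member of the spanner drives the memory in a direction that the list has not yet covered, or the linear description is accurate for \emph{all} policies. The first case can occur only polynomially many times. The agent need not know which case holds, since it can keep one candidate from each round and compare the candidates at the end. Appendix~\ref{app:join} carries this out and proves our main theorem.

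\begin{theo}\label{thm:upper}
For any noise as in Section~\ref{sec:noise} and any $\ell\in\{1,\dots,H\}$, a quantum agent $(\epsilon,\delta)$-learns all environments with memory dimension $d$ using
\[
e^{4\kappa\ell}\;d^{\,O(\lceil H/\ell\rceil)}\,\poly(A,B,H,1/\epsilon,\log(1/\delta))
\]
episodes. In each episode it is classical outside one window of at most $\ell$ steps. In particular, for $\kappa\le H\ln d$, it is enough to use
\[
\exp\Big(O\big(\sqrt{\kappa H\ln d}\,\big)\Big)\,\poly(d,A,B,H,1/\epsilon,\log(1/\delta))
\]
episodes. All implied constants are absolute.
\end{theo}

\subsection{Hardness for all quantum agents}

Both costs in Theorem~\ref{thm:upper} are needed. To see this we slow the lock down. The environment reads a $b$-bit symbol, and spends $L$ steps announcing it in an error-correcting code before comparing it with the secret. Except with probability $2^be^{-\kappa L/4}$, the tester sees enough of the announcement to determine the symbol, which destroys the interference. The agent must either wait for an exception or search through $2^{\Omega(bH/L)}$ combinations. In Appendix~\ref{app:lower} we obtain the following.

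\begin{theo}\label{thm:lower}
Let $H\ge2$, $b\ge1$ and $d\ge H2^b$. Suppose that a quantum agent $(\frac13,\frac13)$-learns, with $N$ episodes, all deterministic environments with two actions, eight percepts, no waste and memory dimension $d$.
\begin{enumerate}
\item[$i)$] Under the random tester with $256\,b/H\le\kappa\le H/(36\,b)$,
\[
N+1\ge\tfrac13\exp\big(\sqrt{\kappa Hb}\,/20\big).
\]
This holds even if the tested steps are announced in advance.
\item[$ii)$] If all steps are tested except for one window of at most $\ell$ steps, which the agent chooses before each episode, then $N+1\ge\frac23\,2^{\,b\lfloor H/(\ell+2b)\rfloor}$.
\end{enumerate}
\end{theo}

Now take $d\ge H^2$ and $b=\lfloor\frac12\log_2d\rfloor$. In the range of part $i)$ we have $\sqrt{\kappa Hb}\ge16b$, so the polynomial factor in Theorem~\ref{thm:upper} is absorbed by the exponential. Classically, $2^{O(H)}$ episodes suffice to estimate the probability of every transcript. Together with Proposition~\ref{prop:lock}, this gives the law (\ref{eq:law}).

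\begin{coro}
Let $A=2$, $B=8$, $\epsilon=\delta=\frac13$, $d\ge H^2$ and $H\to\infty$. Under the random tester, throughout the range of Theorem~\ref{thm:lower}\,$i)$ with $b=\lfloor\frac12\log_2d\rfloor$, the optimal worst-case number of episodes is $\exp(\Theta(\sqrt{\kappa H\log d}))$. For $d=H^2$ and any fixed $0<p<1$ it is $\exp(\Theta(\sqrt{H\log H}))$, while for classical agents it is $2^{\Theta(H)}$.
\end{coro}

\section{Discussion}\label{sec:dis}

The speed-up obtained here is of the kind asked for in \cite{DLWT}. It comes directly from the environmental maps, and by Proposition~\ref{prop:lock} no agent working through the oracle $E_q$ can match it. At constant noise and $d=\poly(H)$, the agent needs coherent control over only $O(\sqrt{H\log H})$ steps of each episode. The hard environments produce no waste, so the separation from classical agents does not rely on scavenging.

The result has limits. It compares worst cases over a class and does not promise a gain in each environment. It depends on the realization: an environment that keeps its whole transcript has exponential $d$, and then the bound is of no use. Our agent is also not computationally efficient. This is to be expected, since planning in a known POMDP is PSPACE-hard \cite{PT}.

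Some assumption on the faults is necessary. Suppose that they could be unknown channels acting on the memory. Let the memory hold a flag and a counter $j\le m=\lfloor pH/2\rfloor$, and let every step output the action and the current counter. A fault-free step changes nothing. A faulty step with $j<m$ measures the action, raises the flag if it differs from a secret bit $c_{j+1}$, and increments $j$. The final reward is $1$ if $j=m$ and the flag is down. The optimal value is at least $1-e^{-pH/8}$, but an episode tests at most one classical guess at $c$. Learning then takes $2^{\Omega(pH)}$ episodes.

It would be interesting to know which other kinds of noise obey the square-root law. A natural open case is dephasing of the memory at a known rate, in realizations where it cannot be undone from outside. Another question is whether there are natural subclasses in which the running time can be brought down to the number of episodes.

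\appendix

\section{Learning a dictionary for one window}\label{app:window}

We begin with a form of the elliptical potential argument \cite{APS}, which is used twice. A scalar added to a matrix stands for that multiple of the identity.

\begin{lemme}\label{lem:pot}
Let each policy $\pi$ be assigned density matrices $\sigma_1(\pi),\dots,\sigma_q(\pi)$ of size $n$, and let $\lambda>0$. For a list of $k$ policies, let $\Sigma_t$ be the sum of their matrices $\sigma_t$, and put $\Gamma=\sum_t\log_2\det(I+\Sigma_t/\lambda)$. Then $0\le\Gamma\le qn\log_2(1+k/\lambda)$. Appending a policy $\pi$ never decreases $\Gamma$, and it increases $\Gamma$ by more than $1$ if
\[
\sum_t\Tr\big[(\Sigma_t+\lambda)^{-1}\sigma_t(\pi)\big]>1 .
\]
\end{lemme}
\begin{proof}
The bounds follow from $0\preceq\Sigma_t\preceq k$. Appending $\pi$ multiplies the $t$-th determinant by $\det(I+Y_t)$, where $Y_t=(\Sigma_t+\lambda)^{-1/2}\sigma_t(\pi)(\Sigma_t+\lambda)^{-1/2}\succeq0$. Finally, $\prod_t\det(I+Y_t)\ge1+\sum_t\Tr Y_t$.
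\end{proof}

The rest of this appendix proves Lemma~\ref{lem:window}. We may assume that the window has exactly $\ell$ steps, and we number them $1,\dots,\ell$.

\subsection{The window as a closed process}

A \emph{model} $X$ consists of an isometry $X_{t,a}:\mathcal M\to\mathcal M\otimes\C^B$ for each step $t$ and action $a$, where $\mathcal M=\C^{d^2}$. It starts from a fixed unit vector $e_0\in\mathcal M$, and assigns to a history $h$ the vector
\[
x_h=\bra{y_t}X_{t,a_t}\cdots\bra{y_1}X_{1,a_1}e_0 .
\]
Identify $\mathcal M$ unitarily with the $d\times d$ matrices under the Frobenius norm, so that $e_0$ corresponds to $\sqrt\rho$. Left multiplication by the matrices $\bra yV_t\ket a$ then defines the \emph{true model} $X$, for which $x_h=T_h\sqrt\rho$. This amounts to adjoining a purification of $\rho$ to the memory.

For a window policy $\nu$, put
\[
\psi_t(\nu)=\sum_{h\text{ of length }t}\sqrt{\nu(h)}\,\ket h\otimes x_h .
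\]
This unit vector arises from $\psi_{t-1}(\nu)$ in two stages. First, an isometry on the agent's registers appends $\sum_a\sqrt{\nu(a|h)}\ket a$. We call the result $\phi_t(\nu)$. Then the controlled isometry $X_t=\sum_a\ket a\bra a\otimes X_{t,a}$ is applied.

Without faults, the agent realizes the second stage by keeping $\ket a$ and sending a standard-basis copy of it to the environment. The first stage is not controlled on the waste, so the waste may be collected later.

For a list $\nu_1,\dots,\nu_k$ of window policies, put
\[
\Psi_t=\sum_i\ket i\otimes\psi_t(\nu_i),\qquad\Phi_t=\sum_i\ket i\otimes\phi_t(\nu_i),\qquad\omega_t=\tfrac1k\Tr_{\mathcal M}\Psi_t\Psi_t^\dagger .
\]
The state $\omega_t$ has rank at most $d^2$. A \emph{probe} is the following episode. The agent plays the steps before the window as prescribed and discards its records of them. It runs the $k$ policies in uniform superposition for $t$ steps. It then finishes the episode with fixed actions, and collects the waste of those $t$ steps. If these $t$ steps were noiseless, the agent would now hold $\omega_t$.

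\subsection{Fitting a model in the presence of faults}

A hat marks quantities computed in a model $\hat X$.

\begin{lemme}\label{lem:fit}
For any list and any $\theta,\delta\in(0,1)$, the agent can use $e^{4\kappa\ell}\poly(d,A,B,\ell,1/\theta,\log(1/\delta))$ episodes to find a model $\hat X$ such that, with probability at least $1-\delta$, $\|\omega_t-\hat\omega_t\|_1\le\theta$ for all $t$.
\end{lemme}
\begin{proof}
We first cancel the faults, following \cite{TBG}. Let $\mathcal V$ be the channel of a noiseless step, and $\mathcal V'$ that of a faulty step. The actual step is $\mathcal V_p=(1-p)\mathcal V+p\mathcal V'$. The agent can force $\mathcal V'$ by applying the three fault channels itself, because they are idempotent. Moreover,
\[
\mathcal V=\tfrac1{1-p}\,\mathcal V_p-\tfrac p{1-p}\,\mathcal V' .
\]
At each of the $t$ steps of a probe, the agent independently forces $\mathcal V'$ with probability $p/(1+p)$. It measures its registers as in (T2). It then multiplies each estimate $Y_P$ by $(-1)^F\gamma^t$, where $F$ is the number of forced steps and $\gamma=\frac{1+p}{1-p}\le e^{2\kappa}$. The final state is linear in the channel of each step, so the weighted estimate has mean $\Tr P\omega_t$. If $P$ has rank at most $d^2$, its second moment is at most $e^{4\kappa\ell}(3d^2+1)$.

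Next we use a minimum-distance estimate \cite{Yatracos}. Take a finite net of models that approximates every model to within $\theta/(20\ell)$ in the operator norm of each $X_t$. By the volume bound, the logarithm of its size can be taken to be $O(\ell ABd^4\log(2\ell/\theta))$. By telescoping, some point $X^*$ of the net has $\|\omega_t-\omega_t^*\|_1\le\theta/10$ for all $t$.

For each $t$ and each ordered pair $X',X''$ in the net, consider the projector $P$ onto the positive eigenspace of $\omega_t'-\omega_t''$. Its rank is at most $\operatorname{rank}\omega'_t\le d^2$. By (T2), the stated number of episodes suffices to estimate all the corresponding numbers $\Tr P\omega_t$ to within $\theta/10$.

Output a net point $\hat X$ whose predictions are within $\theta/5$ of all the estimates, or an arbitrary model if there is none. When the estimates are accurate, $X^*$ qualifies. The projector for the pair $\hat X,X^*$ then gives
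\[
\|\hat\omega_t-\omega_t^*\|_1=2\Tr P(\hat\omega_t-\omega_t^*)\le4\theta/5 ,
\]
and the triangle inequality completes the proof.
\end{proof}

\subsection{Exploration inside the window}

Put $n=d^2A$ and $\mu=\eta^2/(528\,n^2\ell^3)$. Let $\sigma_t(\nu)$ be the reduced state of $\phi_t(\nu)$ on the $n$-dimensional input space of $X_t$. For the current list, put $\Sigma_t=\sum_i\sigma_t(\nu_i)$ and
\[
u_t(\nu)=\Tr\big[(\Sigma_t+\mu)^{-1}\sigma_t(\nu)\big],\qquad U(\nu)=\sum_tu_t(\nu).
\]
The agent starts with one arbitrary policy and repeats the following. It fits a model $\hat X$ by Lemma~\ref{lem:fit} with $\theta=\mu/k$, and computes a window policy $\nu$ that maximizes $\hat U(\nu)$. If $\hat U(\nu)\le22n\ell^2$, it stops and outputs $z_h=\hat x_h$. Otherwise it appends $\nu$ to the list.

Consider a round in which the fit succeeds. By (T1) there are unitaries $G_t$ on $\mathcal M$, with $G_0=I$, such that $\|\Psi_t-G_t\hat\Psi_t\|\le\sqrt\mu$. For the analysis, replace $\hat X_t$ by $G_t\hat X_tG_{t-1}^\dagger$. This leaves $\hat U$ unchanged and multiplies the final vectors $\hat x_h$ by $G_\ell$. We now have
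\begin{equation}\label{eq:close}
\|\Psi_t-\hat\Psi_t\|\le\sqrt\mu,\qquad\|\Phi_t-\hat\Phi_t\|=\|\Psi_{t-1}-\hat\Psi_{t-1}\|\le\sqrt\mu .
\end{equation}
The matrices $\Sigma_t$ and $\hat\Sigma_t$ are reduced operators of $\Phi_t$ and $\hat\Phi_t$. So for each unit vector $v$, the square roots of $v^\dagger\Sigma_tv$ and $v^\dagger\hat\Sigma_tv$ differ by at most $\sqrt\mu$. It follows that
\begin{equation}\label{eq:compare}
\tfrac13(\hat\Sigma_t+\mu)\preceq\Sigma_t+\mu\preceq3(\hat\Sigma_t+\mu).
\end{equation}

Let $\Delta_t=X_t-\hat X_t$. Since $\Delta_t\Phi_t=(\Psi_t-\hat\Psi_t)+\hat X_t(\hat\Phi_t-\Phi_t)$, Eq.~(\ref{eq:close}) gives $\|\Delta_t\Phi_t\|^2\le4\mu$. Also $\|\Delta_t\|_F^2\le4n$. Hence $\Tr[\Delta_t^\dagger\Delta_t(\Sigma_t+\mu)]\le8\mu n$. A positive matrix is bounded by its trace, so
\begin{equation}\label{eq:delta}
\Delta_t^\dagger\Delta_t\preceq8\mu n\,(\Sigma_t+\mu)^{-1}\preceq24\mu n\,(\hat\Sigma_t+\mu)^{-1}.
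\end{equation}

Fix any window policy $\nu$, and let $\xi_t=\|\psi_t(\nu)-\hat\psi_t(\nu)\|$, so that $\xi_0=0$. All the maps involved are isometries. Therefore $\xi_t-\xi_{t-1}$ is at most $\|\Delta_t\phi_t(\nu)\|$, and also at most $\|\Delta_t\hat\phi_t(\nu)\|$. By (\ref{eq:delta}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:xi}
\xi_t^2\le8\mu n\ell\,U(\nu)\qquad\text{and}\qquad\xi_t^2\le24\mu n\ell\,\hat U(\nu).
\end{equation}

If the agent stops, the second bound gives $\xi_\ell^2\le528\mu n^2\ell^3=\eta^2$ for every $\nu$. This is the conclusion of Lemma~\ref{lem:window}, with $G=G_\ell$.

To bound the number of rounds, use (\ref{eq:compare}) and the first bound in (\ref{eq:xi}):
\[
\sqrt{\hat u_t}=\big\|(\hat\Sigma_t+\mu)^{-1/2}\hat\phi_t\big\|\le\sqrt{3u_t}+\xi_{t-1}/\sqrt\mu\le\sqrt{3u_t}+\sqrt{8n\ell\,U}.
\]
Squaring and summing over $t$ gives $\hat U\le(6+16n\ell^2)U\le22n\ell^2U$. So every appended policy has $U>1$. By Lemma~\ref{lem:pot}, the length of the list obeys $k-1\le\ell n\log_2(1+k/\mu)$. Thus there are at most $K=O(\ell n\log(\ell n/\mu))$ rounds.

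The agent runs each fit with failure probability $\delta/K$, and stops after $K$ rounds in any case. Both $K$ and $1/\theta\le K/\mu$ are polynomial in $d,A,\ell,1/\eta$. This proves Lemma~\ref{lem:window}. \qed

\section{Joining the windows}\label{app:join}

Here we prove Theorem~\ref{thm:upper}. Split the episode into $m=\lceil H/\ell\rceil$ windows of length at most $\ell$. Write $T^j_h$ for the matrix of a history $h$ of window $j$. Let $\Pi$ be the finite set of deterministic policies, which contains an optimal one. Put
\[
D=2d^{4m},\qquad\sqrt\lambda=\frac{\epsilon}{432\,m^2D^{3/2}} .
\]
Let $R$ be the least positive integer with
\begin{equation}\label{eq:R}
R>md\log_2\big(1+(1+RD)/\lambda\big).
\end{equation}
Then $R=O(md\log(mdD/\lambda))$.

\subsection{The agent}

The agent keeps a list $\mathcal L$ of policies from $\Pi$, with repetitions allowed. It starts with one arbitrary policy, and performs $R$ rounds of the following steps, where $k=|\mathcal L|$.
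\begin{enumerate}
\item For each window $j$, learn a dictionary $(z^j_h)$ by Lemma~\ref{lem:window} with $\eta=\lambda/\sqrt k$. Play the steps before the window with a uniformly random member of $\mathcal L$.

\item For a history $g=(h^1,\dots,h^j)$ of the first $j$ windows, put $z_g=z^1_{h^1}\otimes\dots\otimes z^j_{h^j}$. Define $f_0=1$ and
\[
f_j(\pi)=\sum_{g=(h^1,\dots,h^j)}\bar\pi(g)\,z_gz_g^\dagger\quad(0<j<m),\qquad
f_m(\pi)=\sum_{g=(h^1,\dots,h^m)}\bar\pi(g)\,r_\pi(g)\,z_gz_g^\dagger .
\]
The tuple $f=(f_0,\dots,f_m)$ of Hermitian matrices lies in a real space of dimension $\sum_{j=0}^md^{4j}\le D$. Compute a spanner $S\subseteq\Pi$ for $f$, with coefficients $c_{\pi'}(\pi)$, as in (T3).

\item For each $\pi'\in S$, obtain by classical play an estimate $\hat J(\pi')$ of $J(\pi')$ to within $\epsilon/(8D)$. The \emph{candidate} of the round is a policy $\pi\in\Pi$ that maximizes $\sum_{\pi'\in S}c_{\pi'}(\pi)\hat J(\pi')$.

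\item Append all of $S$ to $\mathcal L$.
\end{enumerate}
Finally, the agent estimates the value of each of the $R$ candidates to within $\epsilon/4$, and outputs the one with the largest estimate.

We divide the failure probability $\delta$ equally among the at most $R(m+D+1)$ dictionaries and estimates, and assume from now on that all of them succeed. Since $k\le1+RD$, the quantities $R$, $D$ and $1/\eta$ are all at most $d^{O(m)}\poly(H,1/\epsilon)$. Lemma~\ref{lem:window} and Hoeffding's inequality give the first episode count in Theorem~\ref{thm:upper}. It remains to show that some candidate is $\epsilon/2$-optimal.

\subsection{A round in which nothing new is reached}

Let $Y=(Y_h)$ be a family of $d\times d$ matrices indexed by the histories of window $j$. For $\pi\in\Pi$, define the linear map
\[
Y[\pi]:\ \ket g\otimes v\ \longmapsto\ \sum_h\sqrt{\bar\pi(h|g)}\,\ket{g,h}\otimes Y_hv ,
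\]
where $g$ is a history of the earlier windows. For each $g$, the continuation $\bar\pi(\cdot|g)$ is a window policy, and different $g$ have orthogonal images. Hence
\begin{equation}\label{eq:opnorm}
\|Y[\pi]\|^2\le\max_\nu\sum_h\nu(h)\|Y_h\|_F^2 ,
\end{equation}
and $T^j[\pi]$ is an isometry by (\ref{eq:iso}). Put
\[
\chi_0(\pi)=\ket0,\qquad\chi_j(\pi)=T^j[\pi]\,\chi_{j-1}(\pi).
\]
Let $\rho_j(\pi)$ be the reduced state of $\chi_{j-1}(\pi)$ on the memory. By Section~\ref{sec:noise}, it is the average state in which classical play of $\pi$, faults included, enters window $j$. Put $\Lambda_j=\sum_{\pi\in\mathcal L}\rho_j(\pi)$, using the list at the start of the round. Step 1 thus applies Lemma~\ref{lem:window} with $\rho=\Lambda_j/k$.

Call a round \emph{quiet} if
\begin{equation}\label{eq:quiet}
\sum_j\Tr\big[(\Lambda_j+\lambda)^{-1}\rho_j(\pi')\big]\le1\qquad\text{for all }\pi'\in S .
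\end{equation}
Apply Lemma~\ref{lem:pot} to the matrices $\rho_j$. A round that is not quiet increases $\Gamma$ by more than $1$, as one sees by appending an offending policy first. The final list has at most $1+RD$ members. By (\ref{eq:R}), at least one round is quiet. We fix such a round.

\subsection{A process that is exactly linear in the features}

The objects in this subsection are used only in the analysis. Let $Q_j$ project onto the eigenvectors of $\Lambda_j$ with eigenvalue less than $\lambda$. Let $G_j$ be the linear map given by Lemma~\ref{lem:window}, and define
\[
\tilde T^j_h=\sqrt k\;G_j(z^j_h)\,\Lambda_j^{-1/2}(I-Q_j),
\]
with the inverse taken on the range of $I-Q_j$. Then
\[
T^j_h(I-Q_j)-\tilde T^j_h=\sqrt k\,\Big(T^j_h\sqrt{\Lambda_j/k}-G_j(z^j_h)\Big)\Lambda_j^{-1/2}(I-Q_j).
\]
By (\ref{eq:opnorm}) and Lemma~\ref{lem:window}, the map associated with this family has norm at most $\eta\sqrt{k/\lambda}=\sqrt\lambda$, for every $\pi$. Consequently, for every vector $\chi$,
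\begin{equation}\label{eq:step}
\big\|(T^j[\pi]-\tilde T^j[\pi])\chi\big\|\le\|Q_j\chi\|+\sqrt\lambda\,\|\chi\| .
\end{equation}
Also $\|\tilde T^j[\pi]\|\le1+\sqrt\lambda\le1+\frac1{2m}$, so a product of at most $m$ of these maps has norm at most $2$.

Put $\tilde\chi_0=\ket0$ and $\tilde\chi_j(\pi)=\tilde T^j[\pi]\tilde\chi_{j-1}(\pi)$, so that $\|\tilde\chi_j\|\le2$. Suppressing $\pi$, we can telescope in two orders:
\[
\chi_j-\tilde\chi_j=\sum_{i\le j}\tilde T^j\cdots\tilde T^{i+1}(T^i-\tilde T^i)\chi_{i-1}
=\sum_{i\le j}T^j\cdots T^{i+1}(T^i-\tilde T^i)\tilde\chi_{i-1}.
\]
With (\ref{eq:step}), these give
\begin{align}
\|\chi_j-\tilde\chi_j\|&\le2\sum_{i\le j}\big(\|Q_i\chi_{i-1}\|+\sqrt\lambda\big),\label{eq:A}\\
\|\chi_j-\tilde\chi_j\|&\le\sum_{i\le j}\big(\|Q_i\tilde\chi_{i-1}\|+2\sqrt\lambda\big).\label{eq:B}
\end{align}

Let $W_\pi=\sum_gr_\pi(g)\ket g\bra g$. By (\ref{eq:value}), $J(\pi)=\chi_m^\dagger W_\pi\chi_m$. Define $\tilde J(\pi)=\tilde\chi_m^\dagger W_\pi\tilde\chi_m$.

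Each $\tilde T^j_h$ is a linear function of $z^j_h$. So there are linear maps $C_j$, independent of $\pi$ and $g$, with $\tilde T^j_{h^j}\cdots\tilde T^1_{h^1}\ket0=C_jz_g$; here $C_0=\ket0$. It follows that
\begin{equation}\label{eq:linear}
\|Q_j\tilde\chi_{j-1}(\pi)\|^2=\Tr\big[C_{j-1}^\dagger Q_jC_{j-1}\,f_{j-1}(\pi)\big],\qquad
\tilde J(\pi)=\Tr\big[C_m^\dagger C_m\,f_m(\pi)\big].
\end{equation}
Both quantities are exactly linear in $f(\pi)$. The maps $C_j$ may have very large norm, but their norm is never used.

\subsection{From the spanner to all policies}

First let $\pi'\in S$. Since $Q_j\preceq2\lambda(\Lambda_j+\lambda)^{-1}$, Eq.~(\ref{eq:quiet}) gives $\|Q_j\chi_{j-1}(\pi')\|^2\le2\lambda$ for all $j$. By (\ref{eq:A}),
\[
\|\chi_j(\pi')-\tilde\chi_j(\pi')\|\le2m(\sqrt2+1)\sqrt\lambda\le5m\sqrt\lambda ,
\]
and hence $\|Q_j\tilde\chi_{j-1}(\pi')\|\le7m\sqrt\lambda$.

Now let $\pi\in\Pi$ be arbitrary. By (\ref{eq:linear}) and the spanner property,
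\[
\|Q_j\tilde\chi_{j-1}(\pi)\|^2=\sum_{\pi'\in S}c_{\pi'}(\pi)\,\|Q_j\tilde\chi_{j-1}(\pi')\|^2\le49Dm^2\lambda .
\]
Inserting this into (\ref{eq:B}) gives $\|\chi_m(\pi)-\tilde\chi_m(\pi)\|\le9m^2\sqrt{D\lambda}$. The factor $D$ is thus lost only once, rather than once per window. Since $\|W_\pi\|\le1$ and $\|\chi_m\|+\|\tilde\chi_m\|\le3$,
\[
|J(\pi)-\tilde J(\pi)|\le27m^2\sqrt{D\lambda}=\frac\epsilon{16D}\qquad\text{for all }\pi\in\Pi .
\]
By (\ref{eq:linear}) again, $\tilde J(\pi)=\sum_{\pi'}c_{\pi'}(\pi)\tilde J(\pi')$. Therefore
\[
\Big|J(\pi)-\sum_{\pi'\in S}c_{\pi'}(\pi)\hat J(\pi')\Big|\le(D+1)\frac\epsilon{16D}+D\,\frac\epsilon{8D}\le\frac\epsilon4 .
\]
So the candidate of a quiet round is $\epsilon/2$-optimal, and the final output is $\epsilon$-optimal.

For the second count in Theorem~\ref{thm:upper}, let $E=\sqrt{\kappa H\ln d}$. Take $\ell=\min\{H,\lceil\sqrt{H\ln d/\kappa}\,\rceil\}$, with $\ell=H$ if $\kappa=0$. Then $m\ln d\le E+\ln d$. Also $\kappa\ell\le E+\kappa\le2E$, because $\kappa\le H\ln d$. This completes the proof. \qed

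\section{The quantum lower bound}\label{app:lower}

\subsection{The slow lock}

Fix $L\ge1$, vectors $g_1,\dots,g_L\in\mathbb F_2^b$, and $m\ge1$ with $m(L+2b)\le H$. The secret is $c=(c_1,\dots,c_m)\in(\mathbb F_2^b)^m$. The memory holds $s\in\{0,\dots,m\}$ and $x\in\mathbb F_2^b$, both initially zero. Its dimension is $(m+1)2^b\le d$, and we pad it with unused states.

A percept has three bits: the action just received, a \emph{message}, and the reward. The last two are $0$ unless specified otherwise. The episode begins with $m$ blocks, and block $j$ has three phases.
\begin{itemize}
\item \emph{Input} ($b$ steps). At the $i$-th step the action is added to $x_i$.
\item \emph{Announcement} ($L$ steps). At the $i$-th step the message is $g_i\cdot x$.
\item \emph{Output} ($b$ steps). The first of these steps begins by swapping the values $0$ and $j$ of $s$ if $x\ne c_j$. At the $i$-th step the message is $x_i$, and $x_i$ is set to $0$.
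\end{itemize}
Any remaining steps leave the memory unchanged. The reward bit of step $H$ is $1$ exactly when $s=0$ at the end of that step.

Each step is injective on basis states, so it is an isometry without waste. Call the value of $x$ at the end of an input phase the \emph{symbol} of the block. If the first wrong symbol occurs in block $j$, then $s$ becomes $j$ and stays there. The reward is therefore $1$ exactly when the symbols are $c_1,\dots,c_m$.

Before the reward, the percepts seen by a classical policy do not depend on $c$. So the policy alone determines the distribution of the string of symbols that it enters. If its value is at least $2/3$, the most likely string is $c$. An agent that $(\frac13,\frac13)$-learns the slow locks can thus identify $c$ with probability at least $2/3$.

\subsection{Reduction to classical guessing}

Each step of a block displays a linear function of the symbol $x$ in its percept. This is $x_i$ in the input and output phases, and $g_i\cdot x$ in the announcement. Call a block \emph{exposed} if the functions displayed at its tested steps determine $x$. This depends only on which steps are tested.

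\begin{lemme}\label{lem:guess}
Let $\alpha$ be the probability that some block in the $N$ episodes is not exposed. Then the agent identifies a uniformly random $c$ with probability at most $(N+1)2^{-bm}+\alpha$.
\end{lemme}
\begin{proof}
Consider a modified lock that measures $x$ at the end of each input phase. Fix a pattern of tested steps in an episode for which all blocks are exposed. Purify the agent, and let the tester copy each tested register coherently into a record of its own. Expand the resulting state over the values of the symbols. Terms with different values have orthogonal tester records, so their cross terms vanish when these records are traced out. For such a pattern, the original and the modified lock therefore act identically on the agent. Over all $N$ episodes, the two success probabilities differ by at most $\alpha$.

In the modified lock the symbols are classical. The state $s$ is a function of them, and it affects only the reward. Each episode can thus be simulated with one classical query of the form ``is this string equal to $c$?''. Run the simulation with all answers equal to ``no''. It produces at most $N$ queries and one output, with a distribution independent of $c$. The actual run agrees with this one until the first answer ``yes''. So it can succeed only if $c$ is among these at most $N+1$ strings.
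\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part $i)$.} Put $E=\sqrt{\kappa Hb}$, $L=\lceil E/\kappa\rceil$ and $m=\lfloor H/(2L)\rfloor$. The assumptions on $\kappa$ say that $E\ge16b$ and $E/\kappa\ge6b$. Hence $6b\le L\le2E/\kappa$, and $m$ blocks fit into the episode. Using $\kappa H=E^2/b$, we get
\[
4\le\frac E{4b}\le\frac H{2L}\le\frac E{2b},\qquad\text{so}\qquad\frac E{5b}\le m\le\frac E2 .
\]

Choose $g_1,\dots,g_L$ so that every nonzero $x$ has $g_i\cdot x=1$ for at least $L/4$ indices $i$. Such vectors exist: by Hoeffding's inequality, a uniformly random choice fails with probability at most $2^be^{-L/8}<1$.

If a block is not exposed, then for some nonzero $x$ none of these indices is tested. This has probability at most $2^b(1-p)^{L/4}\le2^be^{-E/4}$. Lemma~\ref{lem:guess} gives
\[
\tfrac23\le(N+1)\,2^{-bm}+N\,m\,2^be^{-E/4}.
\]
Here $2^{-bm}\le2^{-E/5}\le e^{-E/20}$. Since $E\ge16b\ge16$, we also have $2^b\le e^{E/20}$ and $m\le E/2\le e^{3E/20}$, so $m2^be^{-E/4}\le e^{-E/20}$. It follows that $N+1\ge\frac13e^{E/20}$. The pattern of tested steps is independent of $c$, so the argument is unchanged if the agent is given it in advance.

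\paragraph{Part $ii)$.} Take $L=\ell$, arbitrary vectors $g_i$, and $m=\lfloor H/(\ell+2b)\rfloor$. The claim is trivial if $m=0$. A window of $\ell$ steps cannot meet both the input phase and the output phase of one block. One of the two phases is therefore fully tested, and every block is exposed. Lemma~\ref{lem:guess} with $\alpha=0$ gives $N+1\ge\frac23\,2^{bm}$. \qed

\end{document}
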